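# Pseudomonotone Variational Inequalities over the Fixed Point Set: Convergence without Error Bounds and Its Geometric Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

In signal processing and network control, the feasible set of a variational inequality is often known only as the fixed point set of a nonexpansive mapping $T$. We ask when a method can converge to a solution, assuming that one exists and that the cost mapping $A$ is pseudomonotone and Lipschitz continuous on $\mathbb R^m$. Dinh and Linh proved convergence under an additional condition on the iterates, which can hold only if $A$ vanishes at a fixed point of $T$. We propose two algorithms that do not require such a zero and never project onto $\mathrm{Fix}(T)$.

The first evaluates $A$ and $T$ once per iteration. Its whole sequence converges in each of the following cases: the solution is unique; $\mathrm{Fix}(T)$ has an interior point; $\mathrm{Fix}(T)$ has codimension one and a solution in its relative interior; $T$ has a local Hölder error bound; $m\le2$. The second is given the integer $d=\dim\mathrm{Fix}(T)$ and has costly inner loops. It converges without any error bound, except possibly when $2\le d\le m-1$ and there are several solutions, all on the relative boundary of $\mathrm{Fix}(T)$. For each such $d$, no deterministic method that sees $T$ only through its values converges to a solution on all problems with $\dim\mathrm{Fix}(T)=d$.

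Keywords: Variational inequality, fixed point set, pseudomonotonicity, last-iterate convergence, error bound.

## 1. Introduction

Given $A,T:\mathbb R^m\to\mathbb R^m$, we consider the problem:

Find $x^*\in\mathrm{Fix}(T)$ such that
$$\langle Ax^*,x-x^*\rangle\ge0\quad\forall x\in\mathrm{Fix}(T).\tag{1}$$

Its solution set is denoted by $\mathrm{Sol}$. The formulation is useful when $T$ is cheap to evaluate and the projection onto $\mathrm{Fix}(T)$ is not.

For strongly monotone and Lipschitz continuous $A$, Yamada's hybrid steepest descent method [1] solves (1). For merely monotone $A$, the methods of Iiduka and Yamada [2] and Iiduka [3] rely on assumptions about the generated sequence. Dinh and Linh [4] treated pseudomonotone mappings with the iteration
$$\begin{cases}y^{k+1}=x^k-\lambda_kAx^k,\\ z^{k+1}=x^k-\lambda_kAy^{k+1},\\ x^{k+1}=\frac12(z^{k+1}+Tz^{k+1}),\end{cases}\tag{2}$$
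where $\lambda_k$ is chosen adaptively. They suppose that $A$ is pseudomonotone and Lipschitz continuous on $\mathbb R^m$, that $T$ is nonexpansive, and that $\mathrm{Sol}\ne\emptyset$. We call these the *standard assumptions*. Their main result [4, Theorem 3.2] states that $x^k$ converges to a solution if, in addition,
$$\langle Ay^k,z-y^k\rangle\le0\quad\forall z\in\mathrm{Sol},\ \forall k\ge k_0.\tag{3}$$

This condition is very restrictive. Inequality (16) of [4] gives $\lambda_k\|Ax^k\|=\|y^{k+1}-x^k\|\to0$, while $\lambda_k$ stays away from zero. Hence the limit is a zero of $A$, and even the minimization of a nonzero linear function over a ball is excluded.

Other approaches replace (3) by information about the constraint. For monotone hierarchical problems in Hilbert spaces, Dvurechensky et al. [5] and Boţ et al. [6] obtain rates and weak convergence of weighted averages. For convergence they use a summability condition of Attouch–Czarnecki type, which is usually verified through an error bound. For monotone mappings and a convex inequality constraint with a known Slater point, Bello Cruz and Iusem [7] prove convergence of averages. In that setting Díaz Millán [8] proves convergence of the iterates, given an oracle that approximately evaluates the Minty gap.

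In this paper we study convergence of the iterates themselves for pseudomonotone $A$. Under the standard assumptions, with $d=\dim\mathrm{Fix}(T)$, we prove the following.

- Algorithm 1 uses one value of $A$ and one of $T$ per iteration, and no constants of the problem. It converges if the solution is unique, if $d=m$, or if $d=m-1$ and some solution lies in the relative interior of $\mathrm{Fix}(T)$. Hence it always converges when $m\le2$. It also converges under a local Hölder error bound, and whenever its own iterates satisfy (3).
- Algorithm 2 is given $d$. It converges except possibly when $2\le d\le m-1$ and there are several solutions, all on the relative boundary. No error bound is assumed.
- No deterministic method based on values of $T$ removes this exception. For $1\le d\le m-2$, the guarantee of Algorithm 2 cannot be obtained without information on $d$.

In particular, a deterministic method that converges to a solution under the standard assumptions alone exists if and only if $m\le2$. Unlike [5, 6], we work in finite dimension and give no rates. Unlike those of [4], our step sizes tend to zero.

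Several ingredients are borrowed. The moving anchor is a discrete form of the heavy anchor dynamics of Gadjov and Pavel [9]. The normalized overrelaxation of $T$ appears in Bauschke et al. [10], who build on work of Polyak. The restart rule is Chen's expanding truncation [11]. The search for thin directions adapts a construction of Betke and Henk [12], and the counterexample is a resisting oracle in the sense of Nemirovski and Yudin [13].

Section 2 collects elementary facts, and Section 3 contains the algorithms and their convergence proofs. Section 4 gives an example and the impossibility theorem.

## 2. Preliminaries

We write $B(p,\gamma)$ for a closed ball, $P_D$ for the projection onto a closed convex set $D$, and $\operatorname{ri}D$ for its relative interior. We use the following notions.

1. $A$ is *pseudomonotone on $D$* if $\langle Ay,x-y\rangle\ge0$ implies $\langle Ax,x-y\rangle\ge0$ for all $x,y\in D$.
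2. $A$ is *locally Hölder* if every point has a neighborhood on which $\|Ax-Ay\|\le K\|x-y\|^\alpha$ for some $K$ and $\alpha\in(0,1]$.
3. $T$ is *quasi-nonexpansive* if $\mathrm{Fix}(T)\ne\emptyset$ and $\|Tx-z\|\le\|x-z\|$ for all $x\in\mathbb R^m$, $z\in\mathrm{Fix}(T)$.
4. $I-T$ is *closed at zero* if $x^j\to x$ and $x^j-Tx^j\to0$ imply $Tx=x$.

Throughout, $C=\mathrm{Fix}(T)$, $L$ is the affine hull of $C$, and $d=\dim L$. We set
$$r(x)=\|x-Tx\|,\qquad \nu(x)=\begin{cases}(x-Tx)/r(x),&x\notin C,\\0,&x\in C.\end{cases}$$

Let $T$ be quasi-nonexpansive with $I-T$ closed at zero, and let $A$ be continuous on $\mathbb R^m$ and pseudomonotone on $C$. Then the following facts hold.

(i) The set $C=\bigcap_x\{z:\|Tx-z\|\le\|x-z\|\}$ is closed and convex. Expanding the squares gives
$$\langle\nu(x),x-z\rangle\ge\tfrac12r(x)\quad\forall x\in\mathbb R^m,\ z\in C.\tag{4}$$

(ii) By Minty's argument, a point $p\in C$ solves (1) if and only if
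$$\langle Ax,p-x\rangle\le0\quad\forall x\in C.\tag{5}$$
Necessity is pseudomonotonicity. For sufficiency take $x=p+t(z-p)$ with $z\in C$ and let $t\downarrow0$. Thus $\mathrm{Sol}$ is closed and convex.

(iii) Let $f$ be continuous with $f\le0$ on $C$. For every ball $B$ and $\varepsilon>0$ there is $K$ such that
$$f(x)\le\varepsilon+Kr(x)\quad\forall x\in B.\tag{6}$$
Indeed, closedness at zero keeps $r$ away from zero on the compact set $\{x\in B:f(x)\ge\varepsilon\}$.

(iv) If $A$ is pseudomonotone on $L$ and $\mathrm{Sol}\cap\operatorname{ri}C\ne\emptyset$, then the inequality in (5) holds for all $p\in\mathrm{Sol}$ and all $x\in L$. Indeed, $Ap\perp L-L$ for $p\in\mathrm{Sol}\cap\operatorname{ri}C$. These points are dense in the convex set $\mathrm{Sol}$, so $Ap\perp L-L$ for every solution. Now apply pseudomonotonicity on $L$.

(v) Let $A$ be locally Hölder, let $D$ be closed and convex, and let $p\in D$ satisfy $\langle Ax,p-x\rangle\le0$ for all $x\in D$. Comparing $x$ with $P_Dx$, we obtain $\gamma,K,\alpha>0$ such that
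$$\langle Ax,p-x\rangle\le K\operatorname{dist}(x,D)^\alpha\quad\forall x\in B(p,\gamma).\tag{7}$$

We also use Ostrowski's theorem [14]: a bounded sequence in $\mathbb R^m$ whose consecutive differences tend to zero has a connected set of cluster points.

## 3. Main Results

**Assumption 3.1.**

(A1) $A$ is continuous on $\mathbb R^m$ and pseudomonotone on $C$;

(A2) $T$ is quasi-nonexpansive and $I-T$ is closed at zero;

(A3) $\mathrm{Sol}\ne\emptyset$.

Some statements also require $A$ to be locally Hölder or pseudomonotone on $L$. All these requirements follow from the standard assumptions.

### 3.1. First algorithm

**Algorithm 1.**

**Step 0.** Choose $x^1\in\mathbb R^m$ and a nonincreasing sequence $\eta_k\in(0,1]$ with $\sum_k\eta_k/k=\infty$, for instance $\eta_k\equiv1$. Put $\lambda_k=\eta_k/k$ and $\mu_k=k^{-2/3}$. Set $w^1=x^1$, $R_1=1$, $k=1$.

**Step 1.** Compute
$$\begin{aligned}y^k&=\tfrac12(x^k+Tx^k)-\mu_k\nu(x^k),\\ \hat x^k&=y^k-\lambda_k(Ax^k+x^k-w^k),\\ \hat w^k&=w^k+\lambda_k(x^k-w^k).\end{aligned}$$

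**Step 2.** If $\|\hat x^k-x^1\|\le R_k$, set $(x^{k+1},w^{k+1},R_{k+1})=(\hat x^k,\hat w^k,R_k)$. Otherwise *restart*: set $(x^{k+1},w^{k+1},R_{k+1})=(x^1,x^1,R_k+1)$. Increase $k$ by one and return to Step 1.

The anchor $w^k$ takes the place of the second evaluation of $A$ in (2). The term $\mu_k\nu(x^k)$ exploits the direction of $x^k-Tx^k$, however small this vector is.

An interval of integers $[j,l]$ is called a *segment in the ball $B$* if $x^k,w^k\in B$ for $j\le k\le l$ and no restart occurs at iterations $j,\dots,l-1$. Its *length* is $\sum_{k=j}^l\lambda_k$.

A solution $p$ is *stable* for the run if there is $\gamma>0$ with the following property: for every $\varepsilon>0$, all segments $[j,l]$ in $B(p,\gamma)$ with $j$ sufficiently large satisfy
$$\sum_{k=j}^l\lambda_k\langle Ax^k,p-x^k\rangle\le\varepsilon.\tag{8}$$
This is a local and summed relaxation of (3). We will verify it from the data in Theorem 3.4. Let $N$ be the set of solutions that are not stable.

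**Theorem 3.2.** *Let Assumption 3.1 hold and let $N$ be bounded, as is the case when $\mathrm{Sol}$ is bounded. Then Algorithm 1 restarts finitely often, $\{x^k\}$ is bounded, and $\operatorname{dist}(x^k,\mathrm{Sol})\to0$. If, moreover, $N$ has no connected subset with more than one point, then $\{x^k\}$ converges to a solution of (1).*

*Proof.* Put
$$E_k(z)=\|x^k-z\|^2+\|w^k-z\|^2,\qquad \hat E_k(z)=\|\hat x^k-z\|^2+\|\hat w^k-z\|^2,$$
$$r_k=r(x^k),\qquad D_k=r_k^2+\|x^k-w^k\|^2,\qquad \Delta_k=\inf_{z\in\mathrm{Sol}}E_k(z).$$
Note that $\hat E_k=E_{k+1}$ unless iteration $k$ is a restart. The argument consists of four claims.

**Claim 1:** For every ball $B$ there is $M$ such that, whenever $x^k,w^k\in B$ and $z\in C\cap B$,
$$\begin{aligned}\hat E_k(z)\le{}&E_k(z)-\tfrac1{16}r_k^2-2\mu_k\langle\nu(x^k),x^k-z\rangle-2\lambda_k\|x^k-w^k\|^2\\&+2\lambda_k\langle Ax^k,z-x^k\rangle+M\mu_k^2.\end{aligned}\tag{9}$$

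We omit the index $k$ and put $\delta=\langle\nu(x),x-z\rangle$ and $g=Ax+x-w$. Since $y=x-(r/2+\mu)\nu(x)$, inequality (4) gives
$$\|y-z\|^2\le\|x-z\|^2-(r+2\mu)\delta+(r/2+\mu)^2\le\|x-z\|^2-2\mu\delta-\tfrac18r^2+3\mu^2.$$
Furthermore,
$$\begin{aligned}\|\hat x-z\|^2&\le\|y-z\|^2-2\lambda\langle g,x-z\rangle+\lambda\|g\|(r+2\mu)+\lambda^2\|g\|^2,\\ \|\hat w-z\|^2&=\|w-z\|^2+2\lambda\langle x-w,w-z\rangle+\lambda^2\|x-w\|^2.\end{aligned}$$
Add these relations and use $\lambda\|g\|r\le r^2/16+4\lambda^2\|g\|^2$. Since $\lambda\le\mu$ and $g$, $x-w$ are bounded, (9) follows.

We record a consequence. Suppose that $B$ meets $\mathrm{Sol}$, and fix $\varepsilon>0$. By (5), we may apply (6) to $f(x)=\max_{z\in\mathrm{Sol}\cap B}\langle Ax,z-x\rangle$. We insert the result in (9), use $2\lambda_kKr_k\le r_k^2/32+32K^2\mu_k^2$, and sum. For every segment $[j,l]$ in $B$ of length $\tau$ and every $z\in\mathrm{Sol}\cap B$, this gives
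$$\hat E_l(z)+\frac1{32}\sum_{k=j}^l\lambda_kD_k\le E_j(z)+2\varepsilon\tau+o(1).\tag{10}$$
Here $o(1)$ stands for $(M+32K^2)\sum_{k\ge j}\mu_k^2$, which tends to zero as $j\to\infty$ for fixed $B$ and $\varepsilon$. The right side also bounds $E_l(z)$: this is trivial if $l=j$, and otherwise follows from the segment $[j,l-1]$.

**Claim 2:** If $[j_i,l_i]$ are segments in a fixed ball $B$, with $j_i\to\infty$ and lengths $\tau_i\to\infty$, then $\Delta_{l_i}\to0$.

We first show that $\liminf_i\min_{j_i\le k\le l_i}\Delta_k=0$. We may enlarge $B$ so that it contains a solution. Since $\varepsilon$ in (10) is arbitrary,
$$a_i:=\frac1{\tau_i}\sum_{k=j_i}^{l_i}\lambda_kD_k\to0.$$
Choose $h_i\to\infty$ with $h_i\le\tau_i/4$ and $h_i^2a_i\to0$. As $\lambda_k\le1$, for large $i$ the segment contains at least $\tau_i/(4h_i)$ disjoint subsegments with lengths in $[h_i,2h_i]$. One of them, $J_i$, satisfies $\sum_{k\in J_i}\lambda_kD_k\le4h_ia_i$. By the Cauchy–Schwarz inequality,
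$$\sum_{k\in J_i}\lambda_k\|x^k-w^k\|\le(8h_i^2a_i)^{1/2}\to0.$$
The left side bounds the total movement of $w^k$ on $J_i$. Passing to a subsequence, we find $p$ with $\max_{k\in J_i}\|w^k-p\|\to0$. Then the mean of $\|x^k-p\|$ over $J_i$, with weights $\lambda_k$, also tends to zero.

Some $k_i\in J_i$ satisfies $D_{k_i}\le4a_i$. Thus $x^{k_i}\to p$ and $r_{k_i}\to0$, so $p\in C$. For a fixed $z\in C$, sum (9) over $J_i$, using a ball that also contains $z$, and divide by the length of $J_i$. Since this length tends to infinity and $A$ is continuous, we get $\langle Ap,z-p\rangle\ge0$. Hence $p\in\mathrm{Sol}$ and $\Delta_{k_i}\le E_{k_i}(p)\to0$.

This holds for every sequence of segments as in the claim. Consequently, for each $\sigma\in(0,1)$ there is $\tau>0$ such that every sufficiently late segment in $B$ of length at least $\tau$ contains an index $k$ with $\Delta_k<\sigma$.

For large $i$, apply this to a terminal part of $[j_i,l_i]$ with length in $[\tau,\tau+1]$. We obtain an index $k$ in that part and $z\in\mathrm{Sol}$ with $E_k(z)<\sigma$. Use (10) on $[k,l_i]$, with $\varepsilon=\sigma/(\tau+1)$ and the radius of $B$ increased by one. It gives $\Delta_{l_i}\le3\sigma+o(1)$, which proves the claim.

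**Claim 3:** If $p$ is stable and $\liminf_kE_k(p)=0$, then there are finitely many restarts and $x^k\to p$.

Let $\gamma$ be as in (8), and let $0<\gamma'\le\gamma$. Either the restarts stop or $R_k\to\infty$. In both cases, for large $k$ there is no restart when $\hat x^k\in B(p,\gamma')$.

Take a large $j$ with $E_j(p)\le\gamma'^2/2$. By (8) and (9), if $j$ is large enough, every segment $[j,l]$ in $B(p,\gamma')$ satisfies $\hat E_l(p)\le\gamma'^2$. Then iteration $l$ is not a restart, and $[j,l+1]$ is again a segment in $B(p,\gamma')$. By induction from $l=j$, the run stays in this ball and never restarts again. Since $\gamma'$ is arbitrary, the claim follows.

**Claim 4:** There are finitely many restarts.

Suppose not. Fix $z_0\in\mathrm{Sol}$ and $\rho>\|x^1-z_0\|$ such that $\|p-z_0\|<\rho$ for all $p\in N$. Consider the indices $j$ that immediately follow a restart and satisfy $R_j\ge3\rho$.

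An iteration $k\ge j$ with $\hat E_k(z_0)\le2\rho^2$ is not a restart. Hence there is a first $l=l(j)\ge j$ with $\hat E_l(z_0)>2\rho^2$, and $[j,l]$ is a segment in $B(z_0,2\rho)$. By (10), its length $\tau$ satisfies
$$2\rho^2\le2\|x^1-z_0\|^2+2\varepsilon\tau+o(1)$$
for every $\varepsilon>0$. Thus $\tau\to\infty$ as $j\to\infty$, and Claim 2 gives $\Delta_l\to0$.

We also have $E_l(z_0)\le2\rho^2$, so (10) on $[l,l]$ yields $E_l(z_0)\to2\rho^2$. Along a subsequence, $x^l$ and $w^l$ therefore tend to a solution $p$ with $\|p-z_0\|=\rho$. This solution is stable, and Claim 3 gives a contradiction.

We can now finish the proof. By Claim 4, $R_k$ is eventually constant, so $\{x^k\}$ and $\{w^k\}$ are bounded. Since $\sum\lambda_k=\infty$, Claim 2 gives $\Delta_k\to0$. Thus $\operatorname{dist}(x^k,\mathrm{Sol})\to0$ and $x^k-w^k\to0$.

As $w^{k+1}-w^k\to0$, the common cluster set of the two sequences is a connected subset of $\mathrm{Sol}$. If it contains a stable point, Claim 3 gives convergence. Otherwise it lies in $N$, and under the last hypothesis it is a single point. ∎

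The next lemma deduces stability from the data. Its hypothesis involves the direction of $x-Tx$ and not its size.

**Lemma 3.3.** *Let Assumption 3.1 hold and let $p\in\mathrm{Sol}$. Suppose that there are $c\in C$, $\gamma>0$ and a nondecreasing $\psi:[0,\infty)\to[0,\infty)$ such that $\sum_k\lambda_k\psi(k^{-1/6})<\infty$ and*
$$\langle Ax,p-x\rangle\le\psi\big(\langle\nu(x),x-c\rangle\big)\quad\forall x\in B(p,\gamma)\setminus C.\tag{11}$$
*Then $p$ is stable for every run. The summability condition holds, in particular, for $\psi(t)=Kt^\beta$ with $\beta>0$.*

*Proof.* Let $[j,l]$ be a segment in $B(p,\gamma)$, and put $\delta_k=\langle\nu(x^k),x^k-c\rangle\ge0$. By (9), there is a constant $M'$, independent of the segment, with
$$2\mu_k\delta_k\le E_k(c)-\hat E_k(c)+M'/k.$$
Multiply by the nonincreasing numbers $\eta_kk^{-1/6}=\lambda_kk^{1/6}/\mu_k$ and sum by parts:
$$2\sum_{k=j}^l\lambda_kk^{1/6}\delta_k\le j^{-1/6}E_j(c)+M'\sum_{k\ge j}k^{-7/6}.$$
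The right side tends to zero as $j\to\infty$.

Let $G$ bound $|\langle Ax,p-x\rangle|$ on $B(p,\gamma)$. We use (5) if $x^k\in C$, and otherwise distinguish whether or not $\delta_k\le k^{-1/6}$. In all cases,
$$\langle Ax^k,p-x^k\rangle\le\psi(k^{-1/6})+Gk^{1/6}\delta_k.$$
Multiplying by $\lambda_k$ and summing proves (8). The last assertion follows from $\lambda_k\le1/k$. ∎

**Theorem 3.4.** *Under Assumption 3.1, the sequence $\{x^k\}$ of Algorithm 1 converges to a solution of (1) in each of the following cases:*

(a) *the solution is unique;*

(b) *condition (3) holds with $x^k$ in place of $y^k$;*

(c) *$C$ has an interior point;*

(d) *$A$ is locally Hölder, and every solution has a neighborhood on which $\operatorname{dist}(x,C)\le\kappa r(x)^\beta$ for some $\kappa,\beta>0$;*

(e) *$A$ is locally Hölder and pseudomonotone on $L$, $d=m-1$, and $\mathrm{Sol}\cap\operatorname{ri}C\ne\emptyset$;*

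(f) *$A$ is locally Hölder and pseudomonotone on $L$, and $m\le2$.*

*Proof.* We apply Theorem 3.2. In case (a), $N$ has at most one point, and in case (b) it is empty. In cases (c)–(e) we check Lemma 3.3 for an arbitrary $p\in\mathrm{Sol}$.

(c) Let $B(c,\rho)\subset C$ with $\rho>0$. For $x\notin C$, inequality (4) with $z=c+\rho\nu(x)$ gives $\langle\nu(x),x-c\rangle\ge\rho$. Take $\psi=0$ on $[0,\rho)$ and $\psi=G$ on $[\rho,\infty)$, where $G$ bounds $|\langle Ax,p-x\rangle|$ on $B(p,1)$.

(d) Combine (7) for $D=C$ with the error bound and $r(x)\le2\langle\nu(x),x-p\rangle$. This gives (11) with $c=p$ and a power function $\psi$.

(e) Choose $c\in C$ and $\rho>0$ with $B(c,\rho)\cap L\subset C$, and let $e$ be a unit normal to $L$. For $x\notin C$ write
$$\nu(x)=\nu'+\theta e,\qquad x-c=u+te,\qquad \nu',u\perp e,$$
and put $\delta=\langle\nu(x),x-c\rangle$. Applying (4) to all $z\in B(c,\rho)\cap L$ gives $\rho\|\nu'\|\le\delta$. Moreover, $|\theta t|\le\delta+\|\nu'\|\|u\|$ and $|\theta|+\|\nu'\|\ge1$. Therefore
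$$\operatorname{dist}(x,L)=|t|\le\delta+\|\nu'\|(\|u\|+|t|)\le\Big(1+\frac{2\|x-c\|}{\rho}\Big)\delta.$$
By fact (iv), inequality (7) holds with $D=L$. We again obtain (11) with a power function.

(f) If neither (a) nor (c) applies, then $m=2$ and $d=1$. The midpoint of two distinct solutions is a solution in $\operatorname{ri}C$, so (e) applies. ∎

No further condition on $T$ is needed if the step sizes may depend on it.

**Corollary 3.5.** *For every $T$ satisfying (A2) there is a choice of $\{\eta_k\}$, depending only on $T$, such that Algorithm 1 converges to a solution for every starting point and every locally Hölder $A$ satisfying (A1) and (A3).*

*Proof.* Let $\omega_i(t)=\sup\{\operatorname{dist}(x,C):\|x\|\le i,\ r(x)\le2t\}$, with $\sup\emptyset=0$. By (6), $\omega_i(t)\to0$ as $t\downarrow0$. Choose $1=k_0<k_1<\cdots$ so that $\omega_i(k_i^{-1/6})\le2^{-i}$ for $i\ge1$ and the sums $S_i=\sum_{k_i\le k<k_{i+1}}1/k$ are nondecreasing. Put $\eta_k=1/S_i$ for $k_i\le k<k_{i+1}$.

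The $\lambda_k$ sum to one on each block. Hence $\sum\lambda_k=\infty$, while $\sum_k\lambda_k\omega_i(k^{-1/6})^\alpha<\infty$ for all $i$ and all $\alpha>0$. By (4) and (7), every solution $p$ satisfies (11) with $c=p$ and $\psi=K\omega_i^\alpha$ for suitable $K,i,\alpha$. Thus $N=\emptyset$. ∎

**Remark 3.6.** Case (b) is the counterpart of [4, Theorem 3.2]. It needs no Lipschitz continuity and needs pseudomonotonicity only on $C$, but it concerns the iterates of a different method. Corollary 3.5 covers every problem satisfying the standard assumptions. The error bound in (d) holds for every continuous semialgebraic $T$, by the Łojasiewicz inequality [15, Corollary 2.6.7]. Cases (a), (c), (e) and (f) allow $r$ to be arbitrarily flat near $C$.

### 3.2. Second algorithm

We now extend case (e) to every dimension, assuming that the integer $d$ is known. The idea is to approximate the affine hull $L$, for which a stopping test is available without any error bound.

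Given $R>0$, an integer $q\ge1$ and a unit vector $e$, compute
$$u^1=0,\qquad u^{i+1}=P_{B(0,R)}\Big(u^i-\frac R{q^2}\big(\nu(u^i)+e/q\big)\Big),\quad i=1,\dots,q^4.$$
Let $\bar u(e)$ and $\bar r(e)$ be the means of $u^i$ and $r(u^i)$ over $1\le i\le q^4$.

**Procedure $\mathrm{Hull}(R,\varepsilon)$.** If $d=m$, return $\mathbb R^m$. Otherwise put $q=\lceil3R/\varepsilon\rceil$.

**Step 1.** For $s=1,\dots,m$:

- Choose a unit vector $e_s$ orthogonal to $g_1,\dots,g_{s-1}$.
- If $\bar r(e_s)$ or $\bar r(-e_s)$ exceeds $10R/q$, return $\mathbb R^m$.
- Put $v_s=\bar u(-e_s)-\bar u(e_s)$. If $\langle e_s,v_s\rangle\le\varepsilon$, call $s$ *thin* and set $g_s=e_s$. Otherwise set $g_s=v_s$.

**Step 2.** If at least $m-d$ indices are thin, select $m-d$ of them and return
$$\{x:\langle e_s,x-\bar u(e_s)\rangle=0\text{ for all selected }s\}.$$
Otherwise increase $q$ by one and repeat Step 1.

**Lemma 3.7.** *Under (A2), the procedure terminates. For $L_k=\mathrm{Hull}(k,k^{-2})$ there is a constant $K$ such that, for all sufficiently large $k$,*
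$$\|P_{L_k}x-P_Lx\|\le Kk^{-2}(1+\|x\|)\quad\forall x\in\mathbb R^m.\tag{12}$$

*Proof.* We may assume $d<m$.

*Termination.* Suppose that the procedure runs forever. For every $q$ there are then $d+1$ indices that are not thin. Each corresponding $v_s$ has norm at most $2R$ and distance greater than $\varepsilon$ from the span of the preceding ones. Their Gram determinant is therefore at least $\varepsilon^{2(d+1)}$.

On the other hand, $\bar r(\pm e_s)\le10R/q$. By (6) and the convexity of $\operatorname{dist}(\cdot,C)$, we have $\operatorname{dist}(\bar u(\pm e_s),C)\to0$ as $q\to\infty$. Passing to a subsequence, we obtain $d+1$ linearly independent vectors in $L-L$, which is impossible.

*Accuracy.* Let $z\in C\cap B(0,R)$. Then
$$\|u^{i+1}-z\|^2\le\|u^i-z\|^2-\frac{2R}{q^2}\langle\nu(u^i)+e/q,u^i-z\rangle+\frac{4R^2}{q^4}.$$
Summing and using (4), we get $\frac12\bar r(e)+\frac1q\langle e,\bar u(e)-z\rangle\le3R/q^2$. Consequently,
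$$\bar r(e)\le10R/q,\qquad\langle e,\bar u(e)-z\rangle\le3R/q\le\varepsilon.\tag{13}$$
So, if $C$ meets $B(0,R)$, the procedure stops in Step 2. The selected $e_s$ are orthonormal, and the returned affine subspace has dimension $d$. For thin $s$, applying (13) to $\pm e_s$ gives $|\langle e_s,z-\bar u(e_s)\rangle|\le2\varepsilon$. Thus $z$ is within $2\sqrt m\,\varepsilon$ of that subspace.

Now fix affinely independent points $z_0,\dots,z_d\in C$. For large $k$ they lie in $B(0,k)$, so $z_s-P_{L_k}z_s=O(k^{-2})$. Let $\Pi$ and $\Pi_k$ be the orthogonal projectors onto $L-L$ and $L_k-L_k$. The vectors $z_s-z_0$, $1\le s\le d$, form a basis of $L-L$, and hence $(I-\Pi_k)\Pi=O(k^{-2})$. Both projectors have rank $d$, so in the Frobenius norm
$$\|\Pi_k-\Pi\|_F^2=2d-2\operatorname{tr}(\Pi_k\Pi)=2\|(I-\Pi_k)\Pi\|_F^2.$$
The identity $P_{L_k}x-P_Lx=(P_{L_k}z_0-z_0)+(\Pi_k-\Pi)(x-z_0)$ now gives (12). ∎

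**Algorithm 2.** Proceed as in Algorithm 1, but in Step 1 compute $L_k=\mathrm{Hull}(k,k^{-2})$ and use
$$\hat x^k=P_{L_k}\big(y^k-\lambda_k(Ax^k+x^k-w^k)\big).$$

All projections here are explicit, and the storage is $O(m^2)$. The inner loops are expensive, and we give no upper bound on their length. The purpose of the algorithm is to show which problems admit a convergent method.

**Theorem 3.8.** *Let Assumption 3.1 hold, and let $A$ be locally Hölder and pseudomonotone on $L$. Then the sequence $\{x^k\}$ of Algorithm 2, run with $d=\dim C$, converges to a solution of (1), except possibly when*
$$2\le d\le m-1,\qquad \mathrm{Sol}\text{ has more than one point},\qquad\text{and}\qquad \mathrm{Sol}\cap\operatorname{ri}C=\emptyset.\tag{14}$$
*Moreover, Theorems 3.2 and 3.4 remain valid for Algorithm 2.*

*Proof.* Put $v^k=y^k-\lambda_k(Ax^k+x^k-w^k)$. If $x^k$, $w^k$ and $z\in C$ lie in a fixed ball, then $v^k$ is bounded, and (12) gives
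$$\|\hat x^k-z\|\le\|v^k-z\|+O(k^{-2}),\qquad\operatorname{dist}(\hat x^k,L)=O(k^{-2}).\tag{15}$$
Since $k^{-2}\le\mu_k^2$, inequality (9) holds for large $k$ with a larger $M$. Beyond Claim 1, the proofs in Section 3.1 use the algorithm only through (9) for large $k$, the formula for $\hat w^k$, and the restart rule. They therefore apply to Algorithm 2.

Suppose that $\mathrm{Sol}\cap\operatorname{ri}C\ne\emptyset$, and let $p\in\mathrm{Sol}$. By fact (iv), inequality (7) holds with $D=L$ on some ball $B(p,\gamma)$. On a segment $[j,l]$ in this ball, $x^k=\hat x^{k-1}$ for $j<k\le l$. Hence (15) yields
$$\sum_{k=j}^l\lambda_k\langle Ax^k,p-x^k\rangle\le O(1/j)+O\Big(\sum_{k>j}k^{-1-2\alpha}\Big).$$
The right side tends to zero, so every solution is stable. Theorem 3.2 gives convergence.

If the solution is unique or $d=m$, apply Theorem 3.4(a) or (c). If $d\le1$ and there are two solutions, their midpoint lies in $\mathrm{Sol}\cap\operatorname{ri}C$. Only (14) remains. ∎

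**Corollary 3.9.** *Under the standard assumptions, Algorithm 2 converges to a solution whenever the relative boundary of $\mathrm{Fix}(T)$ contains no nondegenerate line segment. This includes all affine fixed point sets and all those of dimension at most one.*

*Proof.* Since $\mathrm{Sol}$ is convex, (14) would produce such a segment. ∎

## 4. Examples and Counterexamples

The examples in this section are analytic. We report no numerical experiments.

**Example 1.** In $\mathbb R^4$, let
$$Ax=(x_2,-x_1,0,1),\qquad Tx=(x_1,x_2,x_3,x_4-\phi(x_4)),$$
where $\phi(t)=\operatorname{sign}(t)e^{-1/|t|}$ and $\phi(0)=0$. Since $0\le\phi'\le1$, the mapping $T$ is nonexpansive. Here $C=\{x:x_4=0\}$, and $\mathrm{Sol}$ is the $x_3$-axis.

The monotone mapping $A$ has no zero, so (3) fails for every run of the method of [4]. The set $C$ has no interior point, and $T$ has no Hölder error bound. Nevertheless, Algorithm 1 converges by Theorem 3.4(e).

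We next show that the restrictions in Theorems 3.4 and 3.8 are not caused by our choice of algorithms. A *deterministic method* proceeds in rounds. In each round it evaluates $T$ at one point and announces an estimate. Both the point and the estimate may be arbitrary functions of the values received so far. A method with inner loops fits this model by repeating its latest estimate.

**Theorem 4.1.** *Let $2\le n\le m-1$, and let $A$ be constant and equal to the $n$-th coordinate vector. Suppose that a deterministic method converges to the solution for every nonexpansive $T$ such that $\mathrm{Fix}(T)$ is an $n$-dimensional polytope and (1) has a unique solution. Then its estimates fail to converge*

(i) *for some nonexpansive $T$ such that $\mathrm{Fix}(T)$ is an $n$-dimensional box and $\mathrm{Sol}$ is a facet of it;*

(ii) *for some nonexpansive $T$ such that $\mathrm{Fix}(T)$ is an $(n-1)$-dimensional box and $\mathrm{Sol}=\mathrm{Fix}(T)$.*

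*Proof.* Take $b=1$ for (i) and $b=\frac12$ for (ii). For $s\in[0,1]^n$, let $\bar s$ be the mean of $s_1,\dots,s_{n-1}$. For $j\ge1$ define
$$\ell_j(s)=\begin{cases}\frac12-4^{-j}(1+\bar s),&j\text{ odd},\\[2pt] \frac12-4^{-j}(2-\bar s),&j\text{ even},\end{cases}\qquad Q_j=\{s\in[0,1]^n:\ell_j(s)\le s_n\le b\}.$$
The $Q_j$ are $n$-dimensional polytopes decreasing to $[0,1]^{n-1}\times[\frac12,b]$. The function $s_n$ has a unique minimizer on $Q_j$. Its first coordinate is $1$ for odd $j$ and $0$ for even $j$.

Identify $\Omega=[0,1]^n\times[0,1]$ with a subset of $\mathbb R^m$ by appending zeros. We call $t$ the *height* of $(s,t)\in\Omega$. Put $\kappa=1/(8n)$. We will construct $T=F\circ P_\Omega$ with
$$F(s,t)=\Big(s-\kappa\sum_{j\ge1}2^{-j}\chi_j(t)^2(s-P_{Q_j}s),\ \varphi(t)\Big).\tag{16}$$

**Claim 1:** If each $\chi_j:[0,1]\to[0,1]$ is $1$-Lipschitz and $\varphi:[0,1]\to[0,1]$ is $\frac12$-Lipschitz, then $F$ is a nonexpansive self-map of $\Omega$.

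The mapping $F$ is a convex combination of the self-maps
$$F_j(s,t)=\big(s-\kappa\chi_j(t)^2(s-P_{Q_j}s),\ \varphi(t)\big),$$
so it suffices to treat one $F_j$. For two points $(s,t),(s',t')$ of $\Omega$, put
$$g=s-P_{Q_j}s,\quad g'=s'-P_{Q_j}s',\quad a=\chi_j(t),\quad a'=\chi_j(t'),\quad h=a^2g-a'^2g'.$$
The projection inequality gives $\langle g,s-s'\rangle\ge\langle g,g-g'\rangle$ and $\langle g',s'-s\rangle\ge\langle g',g'-g\rangle$. Since $\|g\|,\|g'\|\le\sqrt n$,
$$\begin{aligned}\langle h,s-s'\rangle\ge\langle h,g-g'\rangle&=\|ag-a'g'\|^2-(a-a')^2\langle g,g'\rangle\\&\ge\|ag-a'g'\|^2-n(t-t')^2.\end{aligned}$$
From $h=a(ag-a'g')+(a-a')a'g'$ we also get $\|h\|^2\le2\|ag-a'g'\|^2+2n(t-t')^2$. Therefore
$$\|s-s'-\kappa h\|^2\le\|s-s'\|^2+4\kappa n(t-t')^2=\|s-s'\|^2+\tfrac12(t-t')^2.$$
Adding $|\varphi(t)-\varphi(t')|^2\le\frac14(t-t')^2$ proves the claim.

We now choose $\chi_j$ and $\varphi$ while the method runs. The run is divided into stages, beginning with stage 1 and $\chi_1\equiv1$. Each query is first projected onto $\Omega$.

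- When a new height $t$ appears, choose $\varphi(t)\in[0,1]\setminus\{t\}$ with $|\varphi(t)-\varphi(t')|<\frac12|t-t'|$ for all earlier heights $t'$. This is possible because the finitely many earlier values have Lipschitz constant below $\frac12$. Their piecewise linear interpolant, extended by constants, shows that the strict inequalities define a nonempty relatively open subset of $[0,1]$.
- Answer the query by (16), summing over the stages begun so far.
- During stage $j$, begin stage $j+1$ as soon as the first coordinate of the estimate is above $2/3$ (for odd $j$) or below $1/3$ (for even $j$). Let $\chi_{j+1}$ be the distance to the finite set of heights seen up to that moment.

Finally, set $\chi_j\equiv0$ for stages that never begin. Extend $\varphi$ to a $\frac12$-Lipschitz self-map of $[0,1]$ by the formula $\min\{1,\inf_{t'}(\varphi(t')+\frac12|t-t'|)\}$, where $t'$ ranges over the queried heights. By Claim 1, $T$ is nonexpansive. Each $\chi_j$ vanishes at all heights seen before stage $j$, so every answer given was a true value of $T$.

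**Claim 2:** $\mathrm{Fix}(T)=\big(\bigcap_jQ_j\big)\times\{t^*\}$, where $j$ ranges over the stages begun and $t^*$ is the unique fixed point of $\varphi$.

Since $T$ maps into $\Omega$, we have $\mathrm{Fix}(T)=\mathrm{Fix}(F)$. No queried height is fixed by $\varphi$, so $\chi_j(t^*)>0$ for every stage begun. For $z\in\bigcap_jQ_j$,
$$\langle s-P_{Q_j}s,s-z\rangle\ge\|s-P_{Q_j}s\|^2.$$
Hence the sum in (16) vanishes at $(s,t^*)$ exactly when $s$ lies in all these $Q_j$. This proves the claim.

If there were a last stage $j$, then $\mathrm{Fix}(T)=Q_j\times\{t^*\}$ and the solution would be unique. All late estimates would be at distance at least $1/3$ from it, contrary to the hypothesis. So there are infinitely many stages, and the first coordinates of the estimates do not converge. By Claim 2,
$$\mathrm{Fix}(T)=[0,1]^{n-1}\times[\tfrac12,b]\times\{t^*\},\qquad \mathrm{Sol}=[0,1]^{n-1}\times\{\tfrac12\}\times\{t^*\}.$$
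This gives (i) and (ii). ∎

**Remark 4.2.** Part (i) with $n=d$ shows that no deterministic method can drop the exception (14), even if it knows $d$. Part (ii) with $n=d+1$ concerns $1\le d\le m-2$. In that range, a method with no information on the dimension cannot converge both on all uniquely solvable problems and on all $d$-dimensional problems with a solution in $\operatorname{ri}C$. Thus codimension one is the limit in Theorem 3.4(e). These statements concern classes of problems. An individual problem satisfying (14) may still be covered by Theorem 3.4(d) or Corollary 3.5.

**Corollary 4.3.** *There is a deterministic method that converges to a solution of (1) for all $A$ and $T$ satisfying the standard assumptions if and only if $m\le2$.*

*Proof.* Use Theorem 3.4(f) for $m\le2$, and Theorem 4.1 with $n=2$ for $m\ge3$. ∎

## 5. Conclusion

We have replaced condition (3), which forces $A$ to vanish at the limit of (2), by conditions on the geometry of the problem. Under the standard assumptions, one evaluation of each mapping per iteration gives convergence when the solution is unique, when $\mathrm{Fix}(T)$ has full dimension, or when it has codimension one and a solution in its relative interior. If the dimension of $\mathrm{Fix}(T)$ is known, a more expensive method converges in every case except possibly (14), and no deterministic method using only values of $T$ removes that exception. Rates of convergence and an efficient version of the second algorithm are not addressed here.

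## References

[1] I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, Elsevier, pp. 473–504, 2001.

[2] H. Iiduka, I. Yamada, An ergodic algorithm for the power-control games for CDMA data networks, J. Math. Model. Algorithms, vol. 8, pp. 1–18, 2009.

[3] H. Iiduka, A new iterative algorithm for the variational inequality problem over the fixed point set of a firmly nonexpansive mapping, Optimization, vol. 59, no. 6, 2010.

[4] Nguyen Thi Dinh, Dang Hong Linh, Low computational cost algorithms for solving variational inequalities over the fixed point set, JST: Smart Systems and Devices, vol. 32, no. 1, pp. 102–110, 2022.

[5] P. Dvurechensky, M. Marschner, S. Shtern, M. Staudigl, Extragradient methods with complexity guarantees for hierarchical variational inequalities, arXiv:2512.20791.

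[6] R. I. Boţ, E. Chenchene, E. R. Csetnek, D. A. Hulett, Fast diagonal methods for hierarchical variational inequalities, arXiv:2612.45819.

[7] J. Y. Bello Cruz, A. N. Iusem, An explicit algorithm for monotone variational inequalities, Optimization, vol. 61, pp. 855–871, 2012.

[8] R. Díaz Millán, A projection-free algorithm for variational inequalities in Hilbert spaces with strong convergence, arXiv:2606.17640.

[9] D. Gadjov, L. Pavel, On the exact convergence to Nash equilibrium in hypomonotone regimes under full and partial-decision information, IEEE Trans. Automat. Control, vol. 68, 2023.

[10] H. H. Bauschke, C. Wang, X. Wang, J. Xu, On the finite convergence of a projected cutter method, J. Optim. Theory Appl., vol. 165, pp. 901–916, 2015.

[11] H.-F. Chen, *Stochastic Approximation and Its Applications*, Kluwer, 2002.

[12] U. Betke, M. Henk, Approximating the volume of convex bodies, Discrete Comput. Geom., vol. 10, pp. 15–21, 1993.

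[13] A. S. Nemirovski, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[14] A. M. Ostrowski, *Solution of Equations in Euclidean and Banach Spaces*, Academic Press, 1973.

[15] J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
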